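# A SERIES TEST FOR ALMOST SURE TRACKING OF TIME-VARYING REGRESSION OVER SYMMETRIC CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that $Y_n=R_n(X_n)+Z_n$ is observed. The inputs have a known density on a cube, bounded away from zero and infinity, and the noise has zero mean and finite variance. The sequence $(R_n)$ belongs to a symmetric convex class which is bounded at each time and has uniformly convergent orthogonal expansions. Let $W_n(\varepsilon)$ be the least energy that a member must spend before time $n$ in order to have size $\varepsilon$ at time $n$. We prove that $R_n$ can be tracked with probability one, uniformly over the class and for every such noise, if and only if $\sum_n e^{-W_n(\varepsilon)}<\infty$ for all $\varepsilon>0$. For linear drift with bounded disturbances, uniformity over the class can be dropped. Under further conditions we determine the best almost sure rate and allow an unknown density.

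*Key words and phrases:* time-varying regression, strong consistency, orthogonal series, trimmed sums, modulus of continuity.

## 1. Introduction

Consider the observations

$$Y_n=R_n(X_n)+Z_n,\qquad n=1,2,\dots, \tag{1}$$

where the $X_n$ are i.i.d. with density $f$. The $Z_n$ are i.i.d., independent of the inputs, and

$$EZ_n=0,\qquad EZ_n^2=\sigma^2<\infty. \tag{2}$$

We ask which kinds of time variation permit an estimate whose error tends to zero with probability one.

Greblicki, Rutkowska and Rutkowski [8] gave sufficient conditions for $R_n=t_nR$, where $t_n(x)$ approaches a numerical sequence and has polynomially small increments. In their example $R_n$ grows like $n^q$, and almost sure convergence requires $q<1/6$. Their method goes back to Dupač [7]. Sufficient conditions for other drifts and algorithms were found by Rutkowski [17] and by Duda, Jaworski and Rutkowski [6]. Risk bounds under drift are given by Belitser and Serra [1], Mazzetto and Upfal [14], and Brock and Nagler [2].

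We give a condition that is both necessary and sufficient. For a symmetric convex class $\mathcal R$ of sequences $R=(R_n)$, put

$$W_n(\varepsilon)=\inf\Big\{\sum_{k<n}\int R_k^2(x)\,dx:\ R\in\mathcal R,\ \sup_x|R_n(x)|\ge\varepsilon\Big\}, \tag{3}$$

with $\inf\emptyset=\infty$. Under the assumptions of Section 2 and with $f$ known, almost sure tracking uniformly over $\mathcal R$ is possible for all noises (2) exactly when

$$\sum_{n=1}^\infty e^{-W_n(\varepsilon)}<\infty\quad\text{for every }\varepsilon>0. \tag{4}$$

The drift need not be slow or bounded in $n$, and $W_n$ may behave irregularly. Necessity is proved for Gaussian noise, so finite variance suffices whenever the Gaussian problem can be solved.

The closest results concern a single estimation time. The function $W_n$ is essentially the inverse of the modulus of continuity, which governs the estimation of one linear functional in Gaussian noise; see Ibragimov and Khasminskii [9] and Donoho [5]. Juditsky and Nemirovski [10] combine finitely many functionals through a union bound. Our theorem says that the union bound over all times cannot be improved for tracking, and that it remains attainable with heavy tails, random inputs and unbounded growth.

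Lev, Peled and Peres [12] study almost sure recovery of a signal from its entire noisy record. Noguchi [16] and Wu and Santhanam [20] characterize almost sure prediction by the existence of countable families of rules or of uniformly predictable subclasses. We know of no earlier explicit test such as (4).

The estimate is defined in Section 2. Sufficiency of (4) is proved in Section 3 and necessity in Section 4, where the main results are Theorems 2 and 3. Section 5 treats rates and an unknown density. Section 6 applies the test to growth, trends, oscillations and the example of [8].

The exact tests concern symmetric convex classes and a known density. For an unknown density we prove only a sufficient condition.

## 2. Preliminaries and assumptions

Let $\mathcal X=[0,1)^p$ and $0<f_0\le f\le f_1<\infty$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ refer to $L_2$ and $L_1$ with Lebesgue measure, and $\|\cdot\|_\infty$ is the supremum norm. We also write $d(u)=\int\min(|u|,1)\,dx$. The letter $K$ denotes positive constants which may change from line to line.

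The class $\mathcal R$ is a nonempty convex set of sequences of Borel functions, with $\mathcal R=-\mathcal R$ and

$$\sup_{R\in\mathcal R}\|R_n\|_\infty<\infty\quad\text{for each }n.$$

Since $\lambda\mathcal R\subset\mathcal R$ for $0<\lambda\le1$,

$$W_n(\lambda\varepsilon)\le\lambda^2W_n(\varepsilon). \tag{5}$$

An estimate $\hat R_n(x)$ is a Borel function of $x$ and the first $n$ pairs. We say that errors $e_n$ tend to zero *strongly over* $\mathcal R$ if

$$\lim_{m\to\infty}\ \sup_{R\in\mathcal R}P_R\Big\{\sup_{n\ge m}e_n>\eta\Big\}=0\quad\text{for every }\eta>0.$$

This implies almost sure convergence for each member.

In Theorems 1–3 we use an orthonormal system with $|g_j|\le G_j$ and assume that

$$\tau_N=\sup_{R\in\mathcal R}\sup_n\Big\|R_n-\sum_{j=0}^N\langle R_n,g_j\rangle g_j\Big\|_\infty\to0 . \tag{6}$$

Put $\Gamma_N=\sum_{j\le N}G_j$. With the Haar system, (6) holds for every bounded, uniformly equicontinuous family. It also allows finitely many coefficients to grow at any speed. For functions constant in $x$ it holds automatically, with $g_0=1$.

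To define the estimate, choose for each $n$:

- bounded Borel functions $g_{jn}$, numbering $D_n$;
- weights $w_{jnk}\in L_2$ for $k<n$;
- an integer $L_n\ge1$.

Let $\mathrm{Tr}_L$ denote the sum of a finite list after its $3L$ terms of largest modulus have been deleted. Define recursively

$$\hat R_n=\sum_j\hat a_{jn}g_{jn},\qquad \hat a_{jn}=\sum_{k<n}\langle w_{jnk},\hat R_k\rangle+\mathrm{Tr}_{L_n}\{\xi_{jnk}:k<n\}, \tag{7}$$

where

$$\xi_{jnk}=w_{jnk}(X_k)\,\frac{Y_k-\hat R_k(X_k)}{\hat f_k(X_k)}.$$

Here $\hat f_k$ is either $f$ or a positive estimate of it based on $X_1,\dots,X_{k-1}$. Empty sums are zero.

The use of residuals follows the difference estimator of survey sampling [3]. It removes the large variance that a growing regression would otherwise produce. The noise-free counterpart of (7) is

$$\bar R_n=\sum_jg_{jn}\sum_{k<n}\langle w_{jnk},R_k\rangle .$$

Finally, put

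$$\Lambda_n=\Big\|\sum_j|g_{jn}|\Big\|_\infty,\qquad v_n=\max_j\sum_{k<n}\|w_{jnk}\|^2,\qquad\gamma_n=\Lambda_n(v_nL_n)^{1/2}.$$

Two known facts will be needed. The first follows from the data processing inequality.

**LEMMA A** (see [19], Chapter 2). *If the Kullback–Leibler divergence of $P$ from $Q$ is at most $I$, and $P(A)\ge1/2$, then $Q(A)\ge e^{-2I}/4$.*

**LEMMA B** (the large sieve [15]). *If $\theta_1,\dots,\theta_M$ are at mutual distances at least $\delta$ modulo $2\pi$, then*

$$\sum_{j=1}^M\Big|\sum_{k=1}^na_ke^{ik\theta_j}\Big|^2\le(n+2\pi/\delta)\sum_{k=1}^n|a_k|^2 .$$

## 3. Almost sure convergence

Three lemmas precede the theorem. The first is the duality of optimal recovery (cf. [5]), and it supplies the weights.

**LEMMA 1.** *Let $\varphi$ be a linear functional with $|\varphi(u)|\le\|u\|_\infty$, and let $W$ be finite with $0<W\le W_n(\varepsilon)$. There are $w_1,\dots,w_{n-1}\in L_2$ such that*

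$$\sum_{k<n}\|w_k\|^2\le\frac{\varepsilon^2}{W},\qquad\sup_{R\in\mathcal R}\Big|\varphi(R_n)-\sum_{k<n}\langle w_k,R_k\rangle\Big|\le\varepsilon. \tag{8}$$

PROOF. On the linear span $V$ of $\mathcal R$, let $\pi_1$ be the Minkowski functional of $\mathcal R$, and let $\pi_2(R)^2=W^{-1}\sum_{k<n}\|R_k\|^2$. If both seminorms are less than 1, then $\|R_n\|_\infty<\varepsilon$ by (3). By homogeneity,

$$|\varphi(R_n)|\le\varepsilon\pi_1(R)+\varepsilon\pi_2(R).$$

Extend $(R,R)\mapsto\varphi(R_n)$ from the diagonal to $V\times V$ by the Hahn–Banach theorem. This gives $\varphi(R_n)=\ell_1(R)+\ell_2(R)$ with linear $\ell_i$ satisfying $|\ell_i|\le\varepsilon\pi_i$. The Riesz representation of $\ell_2$ yields the weights. ∎

Gaussian-type deviations under a finite variance were obtained by Catoni [4] and, for trimmed means, by Lugosi and Mendelson [13]. We need a martingale version. Write $E_{k-1}$ for expectation given the past.

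**LEMMA 2.** *Let $\xi_1,\dots,\xi_n$ be adapted, with $u_k=E_{k-1}\xi_k^2<\infty$. For $V>0$ and an integer $L\ge1$,*

$$P\Big\{\sum u_k\le V,\ \Big|\mathrm{Tr}_L\{\xi_k\}-\sum E_{k-1}\xi_k\Big|>6(VL)^{1/2}\Big\}\le3e^{-L}.$$

PROOF. Put $b=(V/L)^{1/2}$, $I_k=1\{|\xi_k|>b\}$ and $\xi_k'=\xi_k(1-I_k)$. Chebyshev's inequality and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give

$$E_{k-1}e^{I_k}\le e^{2u_k/b^2},\qquad E_{k-1}e^{\pm\xi_k'/b}\le\exp\big(\pm E_{k-1}\xi_k'/b+u_k/b^2\big).$$

Apply Markov's inequality to the three corresponding supermartingales. Outside an event of probability $3e^{-L}$, the condition $\sum u_k\le V$ implies

$$\sum I_k\le3L,\qquad\Big|\sum(\xi_k'-E_{k-1}\xi_k')\Big|\le2Lb.$$

All terms exceeding $b$ in modulus are then deleted, so the trimmed sum is within $3Lb$ of $\sum\xi_k'$. Moreover, $\sum|E_{k-1}(\xi_k-\xi_k')|\le V/b=Lb$. The three errors add up to $6Lb=6(VL)^{1/2}$. ∎

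The trimmed sum does not depend on $V$. This is what lets (7) recover from initial errors of any size.

**LEMMA 3.** *Suppose that $\gamma_n\to0$, $\sum D_ne^{-L_n}<\infty$ and $\sup_n\|\bar R_n-R_n\|_\infty\le A<\infty$.*

*(a) Let $\hat f_k=f$. For every $\eta>0$ there are $m$ and $K$, depending on $R$ and the noise only through $A$ and $\sigma$, such that*

$$P\{\|\hat R_n-\bar R_n\|_\infty\le K\gamma_n\text{ for all }n\ge m\}\ge1-\eta.$$

*(b) Let $\Delta_k=\|f/\hat f_k-1\|_\infty$ be finite and tend to zero almost surely, and let*

$$\sup_n\Lambda_n\max_j\sum_{k<n}\|w_{jnk}\|_1<\infty. \tag{9}$$

*Then $\|\hat R_n-\bar R_n\|_\infty\to0$ almost surely.*

PROOF. Write $e_k=\|\hat R_k-R_k\|_\infty$. By (1) and (2),

$$\big|E_{k-1}\xi_{jnk}-\langle w_{jnk},R_k-\hat R_k\rangle\big|\le\|w_{jnk}\|_1e_k\Delta_k, \tag{10}$$

$$E_{k-1}\xi_{jnk}^2\le f_0^{-1}(1+\Delta_k)^2(\sigma^2+e_k^2)\|w_{jnk}\|^2. \tag{11}$$

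Choose numbers $\epsilon_k\to0$ such that $\Omega=\{\Delta_k\le\epsilon_k\text{ for all }k\}$ has probability at least $1-\eta/3$. In case (b) this is possible by Egorov's theorem. In case (a) take $\epsilon_k=0$. Put

$$\zeta_n=6(1+\sup_k\epsilon_k)(2/f_0)^{1/2}\gamma_n+\Lambda_n\max_j\sum_{k<n}\|w_{jnk}\|_1\epsilon_k .$$

Then $\zeta_n\to0$. In case (b) this follows from (9) and $\Lambda_n\|w_{jnk}\|_1\le\gamma_n$.

Choose $m$ so that $\zeta_n\le1/2$ for $n\ge m$ and $3\sum_{n\ge m}D_ne^{-L_n}\le\eta/3$. Next choose $B>\max(\sigma,2A)$ so that

$$P\{\max_{k<m}e_k>B\}\le\eta/3.$$

Such a $B$ exists because each $e_k$ is finite. In case (a) it can be chosen to depend on $R$ and the noise only through $A$ and $\sigma$. Indeed, a trimmed sum is at most $\sum_k|\xi_{jnk}|$ in modulus, so (11) and induction show that each $e_k$ is bounded in probability with this uniformity.

Let $n\ge m$. By (10), (11) and Lemma 2, outside an event of probability $3D_ne^{-L_n}$, the event $\Omega\cap\{\max_{k<n}e_k\le B\}$ implies

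$$\|\hat R_n-\bar R_n\|_\infty\le B\zeta_n. \tag{12}$$

In turn, (12) gives $e_n\le A+B/2\le B$. By induction, (12) holds for all $n\ge m$ with probability at least $1-\eta$. Both assertions follow. ∎

**THEOREM 1.** *Let $f$ be known, and let (4) and (6) hold. There is an estimate of the form (7) such that, for every noise (2), $\|\hat R_n-R_n\|_\infty\to0$ strongly over $\mathcal R$. The same estimate works for every multiple of $\mathcal R$.*

PROOF. Choose $N_0\ge1$ with $\tau_N\le1$ for $N\ge N_0$. For these $N$ put

$$\varepsilon_N=\frac1{N\Gamma_N},\qquad W_{nN}=\min(W_n(\varepsilon_N),n).$$

By (4) there is an increasing sequence $m_N$ such that

$$(N+1)\sum_{n\ge m_N}e^{-W_{nN}}\le3^{-N}.$$

In particular $W_{nN}>1$ for $n\ge m_N$.

Take $D_n=0$ for $n<m_{N_0}$. For $m_N\le n<m_{N+1}$ use $g_0,\dots,g_N$ and $L_n=\lceil W_{nN}\rceil$. Obtain the weights from Lemma 1 with $\varphi=\langle\cdot,g_j\rangle$, $\varepsilon=\varepsilon_N$ and $W=W_{nN}$. Then $\sum D_ne^{-L_n}<\infty$, and in the $N$th block

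$$\gamma_n\le\sqrt2/N,\qquad\sup_{R\in\mathcal R}\|\bar R_n-R_n\|_\infty\le\tau_N+1/N.$$

Lemma 3(a) now applies. Passing to a multiple of $\mathcal R$ only multiplies the bounds on $\bar R_n-R_n$ by a constant. ∎

## 4. Necessity of the test

In the two lemmas of this section the noise is Gaussian with $\sigma>0$. We put

$$\lambda=\min\{1,\sigma/(2\sqrt{f_1})\}.$$

Let $|u|_x$ stand either for $|u(x)|$ or for $d(u)$, the same choice being made throughout an application. Both satisfy the triangle inequality and $\int|u|_x^2\,dx\le\|u\|^2$.

We use a change of measure, as in lower bounds for change detection [11]. The additional observation is that a sequence of small energy is seldom large. An accurate estimate can therefore raise only few alarms before it has to raise the correct one.

**LEMMA 4.** *Let an estimate, positive numbers $s,r_m,r_{m+1},\dots$ and a set $T\subset\{m,m+1,\dots\}$ be given. Suppose that for every $n\in T$ and $x\in\mathcal X$ there is a regression sequence $H$ with*

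$$\sum_{k\le n}\|H_k\|^2\le s,\qquad|H_n|_x\ge3r_n,$$

$$P_H\{|\hat R_k-H_k|_y\le r_k\text{ for all }y\text{ and }m\le k\le n\}\ge1/2. \tag{13}$$

*Then $\sum_{n\in T}r_n^2\le4s\exp(f_1s/\sigma^2)$.*

PROOF. Define

$$S_k=\{y:|\hat R_k|_y\ge2r_k\},\qquad U_n=\sum_{k=m}^nr_k^2\,\mathrm{mes}\,S_k,\qquad A_{nx}=\{x\in S_n,\ U_n\le s\}.$$

Whatever the observations are,

$$\sum_{n\ge m}r_n^2\int1_{A_{nx}}\,dx=\sum_{n\ge m}(U_n-U_{n-1})1\{U_n\le s\}\le s. \tag{14}$$

Take $n\in T$, $x\in\mathcal X$ and the corresponding $H$. On the event in (13) we have $x\in S_n$, and $|H_k|_y\ge r_k$ for $y\in S_k$. Hence $U_n\le\sum_{k\le n}\|H_k\|^2\le s$ there, and $P_H(A_{nx})\ge1/2$.

The event $A_{nx}$ depends only on the first $n$ pairs. For these, the divergence of $P_H$ from the law $P_0$ with zero regression is at most $f_1s/(2\sigma^2)$. Lemma A gives $P_0(A_{nx})\ge\frac14\exp(-f_1s/\sigma^2)$. It remains to take the $P_0$-expectation of (14). ∎

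**LEMMA 5.** *Let (6) hold. Suppose that for every $r>0$ there are $m$ and finitely many estimates such that each $R\in\mathcal R$ satisfies, with at least one of them,*

$$P_R\{d(\hat R_n-R_n)\le r\text{ for all }n\ge m\}\ge1/2. \tag{15}$$

*Then (4) holds.*

PROOF. It suffices to consider $\varepsilon\le1$. Choose $N$ with $\tau_N\le\varepsilon/2$, and put $r=\lambda\varepsilon^2/(12\Gamma_N^2)$. Let $J$ be the number of estimates given for this $r$.

Let $i\ge1$ be an integer and suppose that $W_n(\varepsilon)<i$. After scaling down, there is $R\in\mathcal R$ with

$$\|R_n\|_\infty=\varepsilon,\qquad\sum_{k\le n}\|R_k\|^2\le i+1\le2i.$$

By (6), $\varepsilon\le\varepsilon/2+\Gamma_N\|R_n\|$. Thus $H=\lambda R$ satisfies $d(H_n)\ge\lambda\|R_n\|^2\ge3r$.

Sort such times $n\ge m$ according to the estimate for which $H$ satisfies (15). Apply Lemma 4 to each group, with $|u|_x=d(u)$, $r_k=r$ and $s=2\lambda^2i$. We obtain

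$$\#\{n\ge m:W_n(\varepsilon)<i\}\le8Jr^{-2}\,i\,e^{i/2}.$$

Consequently

$$\sum_{n\ge m}e^{-W_n(\varepsilon)}\le8Jr^{-2}\sum_{i\ge1}i\,e^{1-i/2}<\infty. \qquad∎$$

Theorem 1 and Lemma 5 together give our main result.

**THEOREM 2.** *Let $f$ be known and let (6) hold. The following statements are equivalent.*

1. *Condition (4) holds.*
2. *There is an estimate such that, for every noise (2), $\|\hat R_n-R_n\|_\infty\to0$ strongly over $\mathcal R$.*
3. *For Gaussian noise of some positive variance, there is an estimate such that $d(\hat R_n-R_n)\to0$ strongly over $\mathcal R$.*

For numerical sequences, viewed as functions constant in $x$, the weights can be taken constant and the inputs are not needed. The theorem therefore also decides whether the values $R_n(x_n)$ can be tracked along any prescribed inputs $x_n$, with no smoothness assumption.

Uniformity over the class cannot be omitted in general. If $\mathcal R$ is the unit ball of $\ell_1$, the zero estimate tracks every member, although $W_n(1)=0$. It can be omitted for the *linear drift classes*

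$$\mathcal R=\Big\{R^\xi:\ R^\xi_n=\sum_{i\ge1}\xi_i\phi_{in},\ |\xi_i|\le1\Big\},\qquad\sum_i\|\phi_{in}\|_\infty<\infty\ \text{ for each }n, \tag{16}$$

where the functions $\phi_{in}$ are given. These include the outputs of finite-dimensional linear systems whose initial state and disturbances range over symmetric boxes.

**THEOREM 3.** *Let $f$ be known, let $\mathcal R$ have the form (16) and satisfy (6), and let the noise be Gaussian with $\sigma>0$. Condition (4) holds if and only if there is an estimate such that, for each $R\in\mathcal R$,*

$$\hat R_n(x)-R_n(x)\to0\quad\text{with probability one at almost every }x.$$

PROOF. Sufficiency is contained in Theorem 1. Conversely, Fubini's theorem and bounded convergence give $d(\hat R_n-R_n)\to0$ almost surely for each member.

Fix $r>0$. Let $C_m$ be the set of $\xi\in[-1,1]^{\mathbb N}$ for which $R^\xi$ satisfies (15). These sets cover the cube.

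They are also closed in the product topology. Indeed, let $\xi^l\in C_m$ tend to $\xi$. Then $R_n^{\xi^l}\to R_n^\xi$ uniformly for each $n$, and the laws of any finite number of pairs converge in total variation. Hence, for all $\eta>0$ and $M$,

$$P_{R^\xi}\{d(\hat R_n-R_n^\xi)\le r+\eta\text{ for }m\le n\le M\}\ge1/2.$$

Letting $\eta\downarrow0$ and $M\to\infty$ gives $\xi\in C_m$.

By Baire's theorem, some $C_m$ contains a box $Q$ that restricts only finitely many coordinates, each to an interval of positive length. Finitely many translates $Q+\zeta$, with $\zeta$ supported on these coordinates, cover the cube.

For each such $\zeta$, subtract $R_k^\zeta(X_k)$ from $Y_k$, apply the given estimate, and add $R_n^\zeta$ to the result. The new estimate satisfies (15) for all $\xi\in Q+\zeta$. Lemma 5 completes the proof. ∎

## 5. The rate of convergence and an unknown density

When the whole shape of the regression is amplified, the number of terms needed for a given accuracy grows with time. In this section (6) is replaced by

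$$|R_n(x)-R_n(y)|\le Kn^K|x-y|^\beta\quad\text{for all }R\in\mathcal R, \tag{17}$$

for some $K,\beta>0$.

Divide $\mathcal X$ into $D_n=n^\nu$ congruent cubes. Here $\nu$ is a multiple of $p$, so large that the oscillation of $R_n$ on each cube is $O(1/n)$. Let $g_{jn}$ be the indicators of the cubes and $\varphi_{jn}$ the averages over them. Put $L_n=\lceil(\nu+2)\log(n+1)\rceil$. Then $\Lambda_n=1$ and $\sum D_ne^{-L_n}<\infty$. At the finitely many times where the weights below are unavailable, we set $\hat R_n=0$.

We call $\mathcal R$ *translation invariant* if it is preserved by translating all the $R_n$ by the same vector modulo 1.

**THEOREM 4.** *Let $f$ be known and let (17) hold. Suppose that $n^{-a}\le r_n\le1$ for large $n$, where $0\le a<1/2$.*

*(a) If*

$$W_n(\varepsilon r_n)/\log n\to\infty\quad\text{for every }\varepsilon>0, \tag{18}$$

*then there is an estimate such that, for every noise (2), $\|\hat R_n-R_n\|_\infty/r_n\to0$ strongly over $\mathcal R$.*

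*(b) Let $\mathcal R$ be translation invariant. If some estimate has this property for Gaussian noise with $\sigma>0$, then*

$$\sum_nr_n^2e^{-W_n(\varepsilon r_n)}<\infty\quad\text{for every }\varepsilon>0. \tag{19}$$

*(c) Suppose that for each $\varepsilon$ there is $K$ with $W_k(\varepsilon r_k)\le KW_n(\varepsilon r_n)$ for $n/2\le k\le n$ and large $n$. Then (19) implies (18). For a translation invariant class with this regularity, (18) is therefore necessary and sufficient.*

PROOF. (a) Choose $\varepsilon_n\to0$ so slowly that $W_n(\varepsilon_nr_n)\ge L_n$ for large $n$. Apply Lemma 1 to $\varphi_{jn}$ with $\varepsilon=\varepsilon_nr_n$ and $W=L_n$. Then

$$\gamma_n\le\varepsilon_nr_n,\qquad\|\bar R_n-R_n\|_\infty\le\varepsilon_nr_n+K/n.$$

The assertion follows from Lemma 3(a).

(b) Let $\varepsilon\le1$ and $W_n(\varepsilon r_n)<i$, with $n$ large and $i\ge1$. By scaling and translation, for each $x$ there is a member with $|R_n(x)|\ge\varepsilon r_n/2$ and $\sum_{k\le n}\|R_k\|^2\le2i$. Apply Lemma 4 with $H=\lambda R$, $|u|_x=|u(x)|$ and accuracies $\lambda\varepsilon r_k/6$. For some $m$ independent of $i$, this gives

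$$\sum_{n\ge m:\ W_n(\varepsilon r_n)<i}r_n^2\le Kie^{i/2}.$$

Summing over $i$ as in Lemma 5 proves (19).

(c) Suppose that $W_n(\varepsilon r_n)\le A\log n$ for infinitely many $n$. By (5), for $0<\theta\le1$ and these $n$,

$$\sum_{n/2\le k\le n}r_k^2e^{-W_k(\theta\varepsilon r_k)}\ge\tfrac12n^{1-2a-\theta^2KA}.$$

For small $\theta$ this contradicts (19). ∎

For a stationary periodic Hölder ball, $W_n(\varepsilon)$ is of order $n\varepsilon^{2+p/\beta}$ when $\varepsilon$ is small. The theorem then returns the rate $(\log n/n)^{\beta/(2\beta+p)}$ of Stone [18].

In [8] the density is unknown, and the model is specified only up to a vanishing perturbation. Both features can be handled together. Let $W_n^\rho$ be the quantity (3) for the enlarged class

$$\mathcal R^\rho=\{R+u:\ R\in\mathcal R,\ \sup_k\|u_k\|_\infty\le\rho\}.$$

**THEOREM 5.** *Let (17) hold. Suppose that for every $\varepsilon>0$ there is $\rho>0$ with $W_n^\rho(\varepsilon)/\log n\to\infty$. Then one estimate, depending only on $\mathcal R$, satisfies*

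$$\|\hat R_n-(R_n+u_n)\|_\infty\to0\quad\text{almost surely}$$

*whenever the regression is $R_n+u_n$, with $R\in\mathcal R$ and bounded Borel functions $u_n$ tending uniformly to zero. This holds for every noise (2) and every uniformly continuous density bounded away from zero.*

PROOF. Let $\hat f_k$ be the histogram of the preceding inputs on about $k^{1/4}$ congruent cubes, truncated from below at $1/k$. Hoeffding's inequality and uniform continuity give $\Delta_k\to0$ almost surely.

Fix $\varepsilon=2^{-l}$, $l\ge0$, and the corresponding $\rho$. Apply Lemma 1 to $\mathcal R^\rho$ and $\varphi_{jn}$, with $W=\min(W_n^\rho(\varepsilon),n)$. Then $\gamma_n\to0$.

Insert in (8) the sequence equal to $\rho\,\mathrm{sgn}\,w_{jnk}$ for $k<n$ and to zero afterwards. This yields $\sum_k\|w_{jnk}\|_1\le\varepsilon/\rho$, so (9) holds. The error of the noise-free filter on $R+u$ is at most

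$$\varepsilon+K/n+\|u_n\|_\infty+\max_j\sum_{k<n}\|w_{jnk}\|_1\|u_k\|_\infty=\varepsilon+o(1).$$

By Lemma 3(b), the error of the resulting estimate $\hat R_n^l$ has upper limit at most $2^{-l}$ almost surely.

Now select $l$ in the manner of Lepski's method. Let $l(n)$ be the largest $l\le n$ such that

$$\|\hat R_n^i-\hat R_n^{i-1}\|_\infty\le2^{2-i}\quad\text{for }1\le i\le l.$$

Almost surely $l(n)\to\infty$, and $\|\hat R_n^{l(n)}-\hat R_n^l\|_\infty\le2^{2-l}$ once $l(n)\ge l$. The error of $\hat R_n^{l(n)}$ thus has upper limit at most $5\cdot2^{-l}$ for every $l$. ∎

## 6. Examples

### *The greatest possible growth*

Under (4), every member of $\mathcal R$ satisfies

$$\log(1+\|R_n\|_\infty)=o(n/\log n), \tag{20}$$

and this bound cannot be improved.

To prove (20), put $c_n=\|R_n\|_\infty$, $S_n=1+\sum_{k\le n}c_k^2$ and $u_n=c_n^2/S_{n-1}$. If $c_n\ge1\ge\varepsilon$, the member $\varepsilon R/c_n$ shows that $W_n(\varepsilon)\le\varepsilon^2/u_n$. By (4), the $u_k$ with $c_k\ge1$ are bounded, and only $O(\sqrt n)$ of them with $k\le n$ exceed $2\varepsilon^2/\log n$. Induction gives

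$$S_n\le(n+1)\prod_{k\le n,\ c_k\ge1}(1+u_k).$$

Hence $\log S_n\le2\varepsilon^2n/\log n+O(\sqrt n)$, and $\varepsilon$ is arbitrary.

Conversely, let $\eta_k\downarrow0$ arbitrarily slowly and put $c_n=\exp\sum_{k\le n}\eta_k/\log(k+1)$. Then $\log c_n\ge\eta_nn/\log(n+1)$. For each $A$, the ratio $c_k/c_n$ tends to 1 uniformly over $n-A\log n\le k\le n$. The class $\{(\xi c_n):|\xi|\le1\}$ therefore has $W_n(\varepsilon)/\log n\to\infty$ and can be tracked.

### *Trends of any order*

Let $R_n=c_n$, where $c_n=0$ for $n\le0$ and the backward differences of order $\kappa\ge1$ satisfy $|\nabla^\kappa c_n|\le\delta_n$, with $\delta_n$ nonincreasing. This is a class of the form (16). Its members can be tracked with probability one, for every noise (2), if and only if

$$\delta_n(\log n)^\kappa\to0. \tag{21}$$

Assume (21). On $[n-A\log n,n]$, every member is within $o(1)$ of a polynomial of degree less than $\kappa$. Equivalence of norms on such polynomials gives $W_n(\varepsilon)\ge K\varepsilon^2A\log n$ for large $n$, where $K$ depends only on $\kappa$. Since $A$ is arbitrary, (4) follows.

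If (21) fails, then $\delta_n\ge K(\log n)^{-\kappa}$ for infinitely many $n$. For such $n$ and $n/2\le k\le n$, let the differences equal $\delta_n$ at the $l$ times ending at $k$, and vanish elsewhere. The sequence increases to $c_k\ge\delta_nl^\kappa/\kappa!$, which exceeds 1 for some $l=O(\log n)$. Scaling gives $W_k(\varepsilon)\le\varepsilon^2l$ for $\varepsilon\le1$. So (4) fails for small $\varepsilon$, and Theorem 3 applies.

### *Oscillations with a prescribed spectrum*

Let $F=-F$ be a nonempty closed subset of the circle. Let $\mathcal R$ consist of the real sequences

$$c_n=\int_Fe^{in\theta}\,d\mu(\theta),$$

where $\mu$ is a complex measure of total variation at most 1. The increments of these sequences need not tend to zero. Let $M(l)$ be the largest number of points of $F$ at mutual distances at least $1/l$. Then strong tracking over $\mathcal R$, for every noise (2), is possible if and only if

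$$M(l)=o(l/\log l). \tag{22}$$

Every spectrum of upper box dimension less than 1 qualifies. For comparison, recovery of each signal from the entire two-sided record is possible exactly when $F$ has measure zero [12].

The class is preserved by the left shift, so $W_n$ is nondecreasing in $n$. By (5), condition (4) is then equivalent to $W_n(\varepsilon)/\log n\to\infty$ for every $\varepsilon$.

For necessity, use Lemma 1 with $\varepsilon=1/2$, and insert the members $\cos(k\theta+\alpha)$ in (8). For each finite positive $W\le W_n(1/2)$ we obtain numbers $a_k$ with

$$\sum_{k<n}a_k^2\le\frac1{4W},\qquad\Big|\sum_{k<n}a_ke^{ik\theta}\Big|\ge\frac12\quad\text{on }F.$$

Lemma B gives $W_n(1/2)\le8n/M(n)$. Hence (4) implies (22).

For sufficiency, fix $\varepsilon\le1$ and define $A$ by $e^{1-A/2}=\varepsilon/4$. Take a largest $1/l$-separated set $\{\theta_j\}\subset F$ and put

$$u(\theta)=A\sum_j\left[\frac{\sin(l(\theta-\theta_j)/2)}{l\sin((\theta-\theta_j)/2)}\right]^2 .$$

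Then $0\le u\le KA$ everywhere and $u\ge A/2$ on $F$. Its mean $\bar u=AM(l)/l$ is at most 1 for large $l$.

Let $U$ be the polynomial of degree less than $l$ with $U(0)=0$ and $\mathrm{Re}\,U(e^{-i\theta})=u(\theta)-\bar u$. Write $e^{-U(z)}=1+\sum_{k\ge1}b_kz^k$. This function has modulus at most $\varepsilon/4$ at $z=e^{-i\theta}$, $\theta\in F$. On the unit circle $|e^{-U}-1|\le e|U|$, so Parseval's identity gives

$$\sum_k|b_k|^2\le KA^2M(l)/l.$$

The coefficients of $U$ are at most 2 in modulus, so $|U|\le6l$ on $|z|=1+1/l$. Cauchy's estimate yields $\sum_{k\ge l^3}|b_k|\to0$. For large $l$ and $n\ge l^3$, every member therefore satisfies

$$\Big|c_n+\sum_{1\le k<l^3}b_kc_{n-k}\Big|\le\varepsilon/2.$$

By the Cauchy–Schwarz inequality, $W_n(\varepsilon)\ge K\varepsilon^2A^{-2}l/M(l)$. Taking $l=\lfloor n^{1/3}\rfloor$, we see that (22) implies (4).

### *A growing regression of unknown shape*

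We finish with the example of [8]. Let $0<\beta\le1$ and $0<q<1$, and let $\|u\|_\beta$ be the sum of the supremum norm and the Hölder constant. Define $\mathcal R$ by

$$R_0=0,\qquad\|R_k-R_{k-1}\|_\beta\le Ck^{q-1}.$$

This class satisfies (17). It contains $(n^{q'}g)$ whenever $0<q'\le q$ and $\|g\|_\beta\le C$. For bounded $b$, the regression $(1+b(x)/n)n^{q'}g(x)$ of [8] is a vanishing perturbation of that sequence. We check that Theorem 5 applies if $q<\beta/p$.

Choose $\alpha\in(q/\beta,1/p)$ and an integer $I\ge1$ with $\alpha p(1+1/I)<1$. Put $\rho=\varepsilon/(8(I+1))$. Let $H=R+u\in\mathcal R^\rho$ with $\|H_n\|_\infty\ge\varepsilon$, and choose $x$ with $|R_n(x)|\ge3\varepsilon/4$.

Let $M_i$, $0\le i\le I$, be the averages over nested cubes containing $x$, with sides $h_i=n^{-\alpha i/I}$. Put $T_0=M_0$ and $T_i=M_i-M_{i-1}$. Since $M_I(R_n)-R_n(x)=O(n^{q-\alpha\beta})$, for large $n$ some $i$ satisfies $|T_i(R_n)|\ge4\rho$.

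Put $h=h_{i-1}$, or $h=1$ if $i=0$. For $n/2\le k\le n$, the value $T_i(R_k)$ changes by at most $Kn^{q-1}h^\beta$ per step. Thus $|T_i(H_k)|\ge\rho$ at no fewer than $K\min(n,n^{1-q}h^{-\beta})$ times $k<n$. At each of these times $\|H_k\|^2\ge\rho^2h_i^p/4$. Using $h_i\ge hn^{-\alpha/I}$ and $h\ge n^{-\alpha}$, we get

$$W_n^\rho(\varepsilon)\ge Kn^{1-\alpha p(1+1/I)},$$

as required.

In particular, take a Lipschitz shape on an interval, with a known bound on its norm, and an unknown uniformly continuous density bounded away from zero. The example can then be tracked almost surely, uniformly in $x$, under any prescribed bound $q<1$ on the growth exponent.

## References

[1] Belitser, E. and Serra, P. (2013). Online tracking of a predictable drifting parameter of a time series, arXiv:1306.0325.

[2] Brock, T. and Nagler, T. (2026). Fast rates for nonstationary weighted risk minimization, arXiv:2602.05742.

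[3] Cassel, C. M., Särndal, C. E. and Wretman, J. H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations, *Biometrika*, **63**, 615–620.

[4] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study, *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185.

[5] Donoho, D. L. (1994). Statistical estimation and optimal recovery, *Ann. Statist.*, **22**, 238–270.

[6] Duda, P., Jaworski, M. and Rutkowski, L. (2018). Knowledge discovery in data streams with the orthogonal series-based generalized regression neural networks, *Inform. Sci.*, **460–461**, 497–518.

[7] Dupač, V. (1965). A dynamic stochastic approximation method, *Ann. Math. Statist.*, **36**, 1695–1702.

[8] Greblicki, W., Rutkowska, D. and Rutkowski, L. (1983). An orthogonal series estimate of time-varying regression, *Ann. Inst. Statist. Math.*, **35**, 215–228.

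[9] Ibragimov, I. A. and Khasminskii, R. Z. (1985). On nonparametric estimation of the value of a linear functional in Gaussian white noise, *Theory Probab. Appl.*, **29**, 18–32.

[10] Juditsky, A. and Nemirovski, A. (2018). On polyhedral estimation of signals via indirect observations, arXiv:1803.06446.

[11] Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems, *IEEE Trans. Inform. Theory*, **44**, 2917–2929.

[12] Lev, N., Peled, R. and Peres, Y. (2013). Separating signal from noise, arXiv:1312.6843.

[13] Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean, *Ann. Statist.*, **49**, 393–410.

[14] Mazzetto, A. and Upfal, E. (2023). Nonparametric density estimation under distribution drift, arXiv:2302.02460.

[15] Montgomery, H. L. (1978). The analytic principle of the large sieve, *Bull. Amer. Math. Soc.*, **84**, 547–567.

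[16] Noguchi, Y. (2015). Merging with a set of probability measures: a characterization, *Theoretical Economics*, **10**, 411–444.

[17] Rutkowski, L. (2004). Generalized regression neural networks in time-varying environment, *IEEE Trans. Neural Networks*, **15**, 576–596.

[18] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, **10**, 1040–1053.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

[20] Wu, C. and Santhanam, N. (2020). Prediction with eventual almost sure guarantees, arXiv:2001.03710.
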